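# Two conductor-insulator transitions at zero energy on diluted lattices with many sites per cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bond percolation on a lattice of dimension $d\ge2$ with $N$ sites per cell and average connectivity $\alpha$. Bonds are allowed inside a cell and between adjacent cells, and the adjacency matrix is the hopping Hamiltonian. Following Bauer and Golinelli, we call the system a conductor at zero energy when its kernel cannot be split into pieces living on disjoint finite sets. This is a geometric notion, and we make no claim about transport. Let $\alpha_d=1.421529\cdots$ and $\alpha_r=3.154985\cdots$. For every other value of $\alpha$, and for $N$ large enough depending on $d$ and $\alpha$, we prove that the system is a conductor if and only if $\alpha_d<\alpha<\alpha_r$. The insulator-conductor-insulator sequence of the random graph therefore occurs for finite-range models in two and three dimensions.

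&nbsp;

Diluted lattices are among the simplest models of a solid with impurities. In the one studied here, each point $x\in\mathbb Z^d$ is a *cell* of $N$ sites. The *range* of $x$ consists of $x$ and its $2d$ nearest neighbors. Two distinct sites whose cells are within range are joined independently with probability
$$p=\frac{\alpha}{(2d+1)N}.$$
We write $G$ for the resulting graph and $H$ for its adjacency matrix.

Let $\Pi$ be the orthogonal projector on the kernel of $H$ in $\ell^2$. Among the sites with $\Pi_{vv}>0$, the relation $\Pi_{uv}\neq0$ generates equivalence classes, which we call *blocks*. They give the finest splitting of the kernel into subspaces with disjoint supports. The height of the delta peak at zero energy, and its localized part, are
$$z^N=\mathbb E\,\Pi_{vv},\qquad z^N_{loc}=\mathbb E\,[\Pi_{vv};\ \text{the block of $v$ is finite}].$$

For the random graph, Bauer and Golinelli [1] computed the analogous quantities by summing over bicolored trees. They found that the two differ exactly when $\alpha_d<\alpha<\alpha_r$. They suggested that the same sequence of phases might occur in two or three dimensions, and left the question open.

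Their formula for the peak was proved in [2], and the spectral change at $\alpha=e$ in [3]. For $\alpha\ne e$, the kernel of the random graph is known exactly: with high probability, leaf removal and certain short cycles account for all of it [4]. Absolutely continuous spectrum is a separate question, studied on trees in [5,6].

On lattices, the regions carrying combinatorially protected zero modes have been studied numerically [7,8], and [7] relates them to the nonzero entries of $\Pi$. We know of no earlier proof of the two transitions in finite dimension.

The main result of this letter is the following.

**Theorem.** *Let $d\geq2$ and let $I$ be a compact subset of $(0,\infty)\setminus\{\alpha_d,\alpha_r\}$. There is $N_0(d,I)$ such that the following holds for $N\ge N_0$ and $\alpha\in I$.*

*(i) If $\alpha<\alpha_d$ or $\alpha>\alpha_r$, then almost surely all blocks are finite, so $z^N_{loc}=z^N$. The probability that the block of a given site reaches distance $n$ decays exponentially in $n$.*

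*(ii) If $\alpha_d<\alpha<\alpha_r$, then almost surely there is an infinite block, and $z^N_{loc}<z^N$.*

The hard part is relocalization. For $\alpha>e$, leaf removal stalls on a core of positive density. On an infinite lattice, this core carries accidental zero modes, which are due to cancellations and are not explained by counting neighbors. Local convergence shows that they are few, but one such mode could be spread over an arbitrarily large region. We prove that a mode which is dense in the core pays a price proportional to the boundary of the region it occupies.

---

We start with the functions and the local notions used throughout. Set $A_0=0$ and
$$A_{j+1}=\alpha\exp(-\alpha e^{-A_j}).\tag{1}$$
The $A_j$ increase to a limit $A$. With $B=\alpha e^{-A}$, one has $A=\alpha e^{-B}$. We use the following elementary facts [1,9].

- For $\alpha\le e$, $A=B$.
- For $\alpha>e$, the map (1) has exactly three fixed points $A<W<B$, where $W=\alpha e^{-W}>1$.
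- $\alpha A>1$ on $(\alpha_d,\alpha_r)$, and $\alpha A<1$ outside $[\alpha_d,\alpha_r]$.

When $\alpha A<1$, the slope of (1) at $A$ is $AB<1$, so $A_j\to A$ exponentially fast. We put $z=(A+B+AB)/\alpha-1$.

The proofs use only that $(2d+1)Np\to\alpha$, which gives the uniformity on $I$. Distances between cells are in the sup norm, and balls around sites are in the graph metric. We write $(Jf)_x$ for the average of $f$ over the range of $x$. The *density* of a set in a cell is its number of sites there divided by $N$. Constants $c,C$ depend only on $\alpha$ and $d$, and $o(1)$ refers to $N\to\infty$.

Let $K=K(G)$ be the space of finitely supported solutions of $H\psi=0$. It is dense in the kernel, by a standard argument [10]. The trace of $\Pi$ over a box is at most the dimension of the restriction of the kernel to that box. Restrictions that vanish on the two outer layers belong to $K$. So $\Pi$ and the projector on $\overline K$ have the same mean trace per site, and they coincide.

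The restriction of a vector of $K$ to a block is again in $K$. Hence a vector with minimal support lies in one block.

In the other direction, define a *chain* to be a walk $v_0u_1v_1\cdots u_Lv_L$ in $G$, with the $v_i$ distinct, the $u_i$ distinct, and all $v_i$ in the support of one vector of $K$. Any two sites of a block are joined by a chain. Indeed, link two sites of the support of $K$ when they share a neighbor. Restricting a zero mode to a linked class gives a zero mode, so each block lies in one class. Now take a shortest sequence of links and a generic combination of zero modes.

Leaf removal is conveniently described by two increasing, disjoint families of directed edges, or *messages*. Let $P_0=\emptyset$, and define:

- $u\to v\in M_j$ if $w\to u\in P_j$ for some neighbor $w\ne v$ of $u$;
- $u\to v\in P_{j+1}$ if $w\to u\in M_j$ for all neighbors $w\neq v$ of $u$.

As $N\to\infty$, $G$ converges locally to the Poisson($\alpha$) branching tree. There $P_j$ has probability $A_j/\alpha$ and $M_j$ has probability $1-e^{-A_j}$. Let $Y_j$ be the set of sites all of whose incoming messages are in $M_{j-1}$. Its limiting density is $A_j/\alpha$.

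We fix a depth $r$, chosen after all other constants and before $N$, and put $Y=Y_r$. A site is

- *frozen* if it receives a message of $P_r$;
- in the *core* $\mathcal C$ if it is not frozen and receives at least two messages outside $M_r$;
- *rare* if it receives a message of $M_r\setminus M_{r-1}$.

The limiting density $\delta_r$ of rare sites tends to $0$ with $r$. Three facts follow from the definitions, the first two by induction on the depth.

**(F1)** If $u$ is frozen and $H\psi=0$ in the ball of radius $2r$ around $u$, then $\psi(u)=0$.

**(F2)** If $u$ is frozen and its ball of radius $2r+2$ is a tree, there is $\chi_u$ with $H\chi_u=\mathbf 1_u$, supported on sites of that ball which send a message of $P_r$. If $v\in Y_j$ and its ball of radius $2j+2$ is a tree, there is $\xi_v\in K$ supported in that ball with $\xi_v(v)=1$.

**(F3)** If $u\to v\notin M_r$, then every other neighbor $w$ of $u$ receives a message outside $M_{r-1}$ from a site other than $u$.

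For any function $\psi$, let $f_x(\psi)$ be the density of $\operatorname{supp}\psi\setminus Y$ in the cell $x$.

An event is *very likely* if it fails with probability $O(N^{-c})$. Very likely, degrees in a given cell are at most $\log N$. The number of sites of a cell whose ball of fixed radius has a given property has variance $O(N)$. So, very likely, its density is within $o(1)$ of the tree value. We use finitely many such *counts*. Counting the sites near a site of large degree gives:

**(F4)** For any $a>0$ and $j$ there is $a'>0$, independent of $r$, such that the following is very likely. If a set has density at most $a'$ in all cells within distance $j$ of $x$, then its $j$-neighborhood in $G$ has density at most $a$ in $x$. For $j=1$, only the range of $x$ matters.

---

We now prove (ii), by a comparison with a branching random walk in the manner of Penrose [11]. Write $G$ as the union of two independent graphs with the same parameter, whose bonds we call early and late. A *seed* is a site which is known to be adjacent to a leaf of $G$, and whose late bonds to unseen sites have not been examined.

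From a seed $u$, explore a tree as follows. Reveal the late bonds of $u$ to unseen sites. Then reveal all bonds of the sites at depths $1,\dots,2n-1$, the early bonds of those at depth $2n$, and all bonds of those at depth $2n+1$. Abort if a previously seen site is met.

Color the tree from the bottom up. At depth $2n+1$, the leaves of $G$ are green. At even depth, a site is brown if it has a green child. At the other odd depths, a site is green if all its children are brown. The new seeds are the brown sites at depth $2n$ all of whose ancestors at odd depth are green.

Let $u'$ be a new seed. Starting from $u$, keep one green child of each brown site and all children of each green site, choosing the path through $u'$ to its leaf. Add the leaf of $u$. In the resulting tree every brown site has degree two, and every green site has all its bonds. Alternating signs on the green sites give a zero mode of minimal support. So the leaves of $u$ and $u'$ lie in the same block.

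In the limiting tree, a site at depth $2n$ is brown with a probability $q>0$ independent of $n$. By (1), a site at depth $2n-2j+1$ is green with probability at least $A_j/\alpha$. Summing over paths, the mean number of new seeds is at least
$$\frac q2\prod_{j=1}^n\alpha A_j .$$
This grows exponentially because $\alpha A>1$. The displacement of a new seed is that of a lazy random walk of $2n$ steps. We can thus fix $n$ so that the mean number of new seeds in each nearest-neighbor cell exceeds $2$.

By the law of large numbers, there are $\ell$ and $M$ with the following property. With probability at least $0.99$, $\ell$ seeds in a cell produce $\ell$ seeds in each nearest-neighbor cell, and at most $M$ sites are seen.

With positive probability we can start from $\ell$ seeds at the origin. Examine each cell of a coordinate plane once, when it has received $\ell$ seeds, and abort after $M$ sites. The number of previously seen sites within reach is bounded independently of $N$. So for large $N$ each examination succeeds with conditional probability at least $0.98$.

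The process therefore dominates supercritical site percolation on $\mathbb Z^2$. With positive probability one initial seed has infinitely many descendants, and their leaves lie in one block. Ergodicity and translation invariance give (ii).

---

From now on $\alpha A<1$. We first show that a long chain forces $f_x(\psi)$ to be large somewhere nearby.

A vertex of a subtree of $G$ is *sealed* if each of its bonds outside the subtree brings it a message of $M_r$. Given $\gamma>0$, an *$\ell$-thread* is a subtree with $n\in[\ell,3\ell]$ edges and at most $\gamma n$ marked vertices, such that:

- each unmarked leaf receives a message of $M_r\setminus M_{r-1}$ through an outside bond;
- on each maximal path of unmarked vertices of degree two, all the odd or all the even vertices are sealed.

**Lemma 1.** *There is $\gamma>0$ such that, for $r$ large, then $N$ large, and $\ell\le2\log^2N$, a given site lies in an $\ell$-thread with probability at most $Ce^{-c\ell}$.*

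*Proof.* Condition on the presence of a given tree. From each of its vertices in turn, explore the outside bonds to depth $2r+1$. Abort on meeting a seen site or after $\log N$ sites.

Given the past, each exploration is within $o(1)$ of the limiting tree in total variation. An aborted exploration has probability $o(1)$ and affects at most one later vertex. So the probability of a list of requirements, at most one per vertex, is at most a product. It has a factor $A/\alpha+o(1)$ for each sealed vertex and a factor $\delta_r+o(1)$ for each unmarked leaf.

There are at most $\binom{n+1}{j}^2$ rooted plane trees with $n$ edges and $j$ leaves other than the root. Each has at most $(\alpha+o(1))^n$ expected embeddings at the given site.

At most $b=2j+\gamma n+1$ vertices are the root, are marked, or have degree other than two. The rest form at most $b$ paths, and at least $n/2-b$ of them are sealed. The contribution of $(n,j)$ is therefore at most
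$$\binom{n+1}{j}^2\sum_{i\le\gamma n}\binom{n+1}{i}\;C^{b}\,(\alpha A+o(1))^{n/2}\,(\delta_r+o(1))^{(j-\gamma n)_+}.$$
For $j\le2\gamma n$, this is exponentially small in $n$ if $\gamma$ is small. For $j>2\gamma n$, it is at most $C^n(\delta_r+o(1))^{\gamma n}$, which is exponentially small if $r$ is large. ∎

Put $\gamma'=\gamma/20$. There is $\varepsilon_1>0$ such that the following *edge bound* is very likely. Every connected subgraph meeting a given cell, with $n$ sites and density at most $\varepsilon_1$ in each cell, has at most $(1+\gamma')n$ edges. Indeed, counting a spanning tree and then the extra edges bounds the failure probability by
$$\sum_nN\,C^n\big(C\min(\varepsilon_1,n/N)\big)^{\gamma'n+1}.$$

Consider next a subgraph $\Gamma$ of $G$ without isolated sites. Its sites are green, brown or both, and each edge joins a green site to a brown one. A site is *sound* if it satisfies the conditions for each of its colors.

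- A brown site has at least two green neighbors in $\Gamma$.
- A green site has only brown neighbors in $\Gamma$, and its other bonds bring messages of $M_r$. If it has degree one in $\Gamma$, one of these messages is not in $M_{r-1}$.

A cell is *crowded* if $\Gamma$ has density more than $\varepsilon_1$ in it.

**Lemma 2.** *Let $\ell\ge40/\gamma$, and let $Q$ be a box in which the edge bound holds. Suppose that $Q$ contains $m$ crowded cells, $t$ sites lying in $\ell$-threads, and $b$ sites of $\Gamma$ that are unsound or in its outer layer. Then the number $n$ of sites of $Q$ in components of $\Gamma$ with more than $\ell$ sites satisfies*
$$n\le C\ell(b+Nm)+2t.$$

*Proof.* Take the subgraph of $\Gamma$ induced on those of the $n$ sites that lie in uncrowded cells. Mark the sites counted by $b$ and those within range of a crowded cell of $Q$. This makes $D\le b+(2d+1)Nm$ marks. A component with at most $\ell$ sites contains a mark, so such components cover at most $\ell D$ sites.

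In each other component, choose a spanning tree and mark the ends of the omitted edges. Cut the tree into edge-disjoint subtrees with between $\ell$ and $3\ell$ edges, and mark the shared vertices.

Counted over all pieces, there are at most $D+2\gamma'n+4n/\ell\le D+\gamma n/5$ marks. The pieces with more than $\gamma$ marks per edge therefore cover at most $2D/\gamma+2n/5$ sites.

The other pieces are threads. Their unmarked vertices are sound and keep all their edges in $\Gamma$. So an unmarked leaf is green, and along a path of unmarked vertices of degree two every second vertex is green. Thus $n\le Nm+\ell D+2D/\gamma+2n/5+t$. ∎

Put $\Lambda=\lceil\log^4N\rceil$ and $L=\lceil\log^3N\rceil$. Call a cell *regular* if the following hold in the box of radius $\Lambda$ around it:

- the counts and the degree bound;
- the edge bound, for subgraphs of that box;
- no site lies in a $\lceil\log^2N\rceil$-thread;
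- when $\alpha>\alpha_r$, the conclusion of Lemma 5 below, for every cell.

Regularity is very likely, and it depends only on the bonds within distance $2\Lambda$.

**Lemma 3.** *There is $\varepsilon_2>0$, independent of $r$, with the following property. If $x$ is regular and a chain of length $L$ for $\psi\in K$ starts in $x$, then $f_y(\psi)\ge\varepsilon_2$ for some $y$ within distance $\Lambda$ of $x$.*

*Proof.* Start $\Gamma$ from the chain, with the $v_i$ green and the $u_i$ brown. For each green $v$ and each message $u\to v\notin M_r$, color $u$ brown and choose another neighbor $w$ of $u$ in $\operatorname{supp}\psi$. Such a neighbor exists because $(H\psi)(u)=0$. Color $w$ green, add the edges $vu$ and $uw$, and continue until every such pair $(v,u)$ has been treated.

All sites except perhaps $v_0$ and $v_L$ are sound. Indeed, by (F1) a green site sends no message of $M_r$, so adjacent green sites are both brown as well. The condition on leaves follows from (F3).

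By (F3) again, the green sites off the chain are outside $Y$. If the conclusion fails and $\varepsilon_2$ is small, (F4) shows that no cell within distance $\Lambda/2$ is crowded.

Let $n(j)$ count the sites of $\Gamma$ within distance $j$ of $x$, and take $\ell=\lceil\log^2N\rceil$. For $2L\le j\le\Lambda/2$ we have $L\le n(j)\le(2j+1)^dN$. Hence $n(j)-n(j-1)\le n(j)/(4C\ell)$ for some such $j$. Since $\Gamma$ is connected, Lemma 2 gives $n(j)\le n(j)/4+2C\ell$. This contradicts $n(j)\geq L$. ∎

For $\alpha<\alpha_d$ nothing more is needed. By (F1), a regular cell has
$$f_x(\psi)\le e^{-A_r}-A_r/\alpha+o(1),$$
which is less than $\varepsilon_2$ for large $r$ because $A=B$.

---

We turn to $\alpha>\alpha_r$, where $A<B$. Our tool is the removal and restoration of sites of large degree, an idea taken from [4,12]. For a large integer $k$, put
$$\pi_k=e^{-\alpha}\frac{\alpha^k}{k!},\qquad\theta=\Big(1-\frac A\alpha\Big)^k,\qquad\eta=k\Big(1-\frac B\alpha\Big)^{k-1}.$$
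Note that $\eta\log(1/\eta)/\theta\to0$ as $k\to\infty$.

A core site of degree $k$ is *special*. Among sites of degree $k$, a limiting fraction at most $\eta$ receive $k-1$ or more messages of $M_r$. So for $k$ and then $r$ large, the density of special sites lies between $\pi_k\theta/2$ and $1.01\,\pi_k\theta$.

Fix $\varepsilon>0$ small enough for two purposes. First, (F4) holds with $a=\varepsilon_1$, $a'=\varepsilon$ and $j=1$. Second, the sites that receive two messages of $P_1$ have limiting density more than $2\varepsilon$. These sites are frozen and send no message of $P_r$.

A space $V$ of functions is *rich* at a cell $y$ if there is a set $Y'$ such that:

- $Y'$ has density at least $A/\alpha-1/k$ in each cell of the range of $y$;
- each site of $Y'$ is in the support of a vector of $V$ with at most $\sqrt N$ nonzero entries;
- some vector of $V$ has at least $\varepsilon N$ nonzero entries and $\varepsilon N$ zero entries in $y$, outside $Y'$.

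Richness passes to larger spaces. If $V$ is rich at $y$ and $u_1,\dots,u_k$ are sampled uniformly from the range of $y$, then
$$\mathbb P\Big(\sum_i\psi(u_i)=0\ \text{ for all }\psi\in V\Big)\le\theta\omega_k,\qquad\omega_k=\frac C{\sqrt k}.\tag{2}$$

To see this, suppose first that some $u_i$ lies in $Y'$. The support of the corresponding small vector must then contain another sample, which has probability $o(1)$. The probability of avoiding $Y'$ is at most $C\theta$. Given that $Y'$ is avoided, apply the Kolmogorov–Rogozin inequality [13] to the vector in the third condition. It states that a sum of $k$ independent real variables, each with largest atom at most $1-a$, has largest atom $O((ak)^{-1/2})$.

We need to know how many zero modes appear when sites of degree $k$ are deleted from an arbitrary set of cells. Write $Z$ for the dimension of the kernel of a finite graph. The proof adapts the resolvent method of [2,3].

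**Lemma 4.** *Given $k\geq2$, let $\tau>0$ be small enough. Consider the model on any fixed torus $\mathbb T$ of side at least $3$, and any set $\mathcal D$ of its cells. Form $T$ by selecting each site of degree $k$ in $\mathcal D$ independently with probability $\tau$, and put $t=\tau\pi_kN|\mathcal D|$. Very likely,*
$$Z(G-T)\le zN|\mathbb T|+(1-\theta+\eta)\,t+o(N).$$
*The choice of $\tau$ does not depend on $\mathbb T$ or $\mathcal D$.*

*Proof.* Changing one bond or one selection changes $Z(G-T)$ by a bounded amount, so its variance is $O(N)$. It suffices to bound the mean.

For $\lambda>0$, the nullity of a symmetric matrix is at most $\lambda$ times the imaginary part of the trace of its resolvent at $i\lambda$. This trace passes to the local limit [2]. On the limiting tree, the cavity resolvents are $i\mu_{u\to v}$, where
$$\mu_{u\to v}=\Big(\lambda+\sum_{w\ne v}\mu_{w\to u}\Big)^{-1},$$
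and deleted sites send $0$. A retained site $v$ contributes
$$\frac{\lambda}{\lambda+\sum_u\mu_{u\to v}}=1-\sum_ux_{uv},\qquad x_{uv}=\frac{\mu_{u\to v}}{\lambda+\sum_w\mu_{w\to v}}=\frac{\mu_{u\to v}\mu_{v\to u}}{1+\mu_{u\to v}\mu_{v\to u}}.$$
The weight $x_{uv}$ is symmetric.

Let $\lambda\to0$ along a sequence on which, for each cell $x$, the law of the $\mu$ sent from $x$ converges in $[0,\infty]$. Let $g_x$ and $h_x$ be the limiting masses of $\{\infty\}$ and $(0,\infty]$. Call a value infinite if it is above a threshold that diverges slowly enough, and null if it is below the inverse threshold. The other values are then tight in $(0,\infty)$, and the rules $1/0=\infty$, $1/\infty=0$ hold with probability tending to one.

Let $S$ be the set of retained sites that receive only null values, and $U$ the set of those that receive at least two infinite values. Sites outside $S$ contribute nothing in the limit. A site of $U$ has total weight tending to $1$ on its edges to the senders of infinite values, and these senders are in $S$. By the symmetry of the weights, the total contribution is at most the density of $S$ minus that of $U$, summed over the cells.

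Put $\tau_x=\tau\mathbf 1_{x\in\mathcal D}$, $a_x=\alpha(Jg)_x$ and
$$\Phi_x(a)=e^{-a}-\tau_x\pi_k(1-a/\alpha)^k.$$
This is the probability that a site is retained and has no neighbor in a class of intensity $a$. It is convex on $[0,\alpha]$.

The recursion gives $h_x=-\Phi_x'(a_x)\ge e^{-\alpha}$. The density of $S$ is $\Phi_x(\alpha(Jh)_x)$, and that of $U$ is $\Phi_x(0)-\Phi_x(a_x)-a_xh_x$. By convexity, $a_x$ minimizes $\Phi_x(a)+ah_x$, so replacing it by $-\log h_x$ gives an upper bound. We obtain
$$\limsup\frac{\mathbb EZ(G-T)}N\le\sum_x\big[F(h_x)-\Delta_x+\tau_x\pi_k\beta_x\big],$$
where
$$F(h)=e^{-\alpha h}+h-h\log h-1,\qquad\Delta_x=(Je^{-\alpha h})_x-e^{-\alpha(Jh)_x},$$
$$\beta_x=1-(1-(Jh)_x)^k-(1+\alpha^{-1}\log h_x)^k\le1.$$

The derivative $F'(h)$ is positive exactly when the map (1) increases $\alpha h$. So $F$ attains its maximum, which is $z$, only at $A/\alpha$ and $B/\alpha$. By Jensen's inequality $\Delta_x\ge0$, with equality only if $h$ is constant on the range of $x$.

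Thus $F(h_x)-\Delta_x\le z$, with equality only if $h$ equals one of those two constants on the range of $x$. In both cases $\beta_x\le1-\theta$. By compactness of $[e^{-\alpha},1]^{2d+1}$, the deficit $z-F(h_x)+\Delta_x$ is bounded below wherever $\beta_x\ge1-\theta+\eta$. For small $\tau$, each summand is therefore at most $z+\tau_x\pi_k(1-\theta+\eta)$. ∎

The next lemma says that a dense solution cannot avoid the special sites.

**Lemma 5.** *Let $k$ be large, depending on $\alpha$ and $d$, and let $\varepsilon_3>0$. There is $R$ such that, for $r$ large, the following is very likely for a given cell $x$.*

*Suppose that $f_x(\psi)\ge\varepsilon_3$, and that $H\psi=0$ at all but $\sqrt N$ sites within distance $R+4r$ of $x$. Then in some cell within distance $R$ of $x$, the support of $\psi$ contains at least $\varepsilon N$ core sites and at least a tenth of the special sites.*

*Proof.* After $k$, we choose $r_1$, $\tau$, $\sigma$ and $r$, in this order. We set $\ell=\lceil\sigma^{-1/2}\rceil$ and $R=\lceil\sigma^{-2}\rceil$. The statement is local, so we work on a torus $\mathbb T$ of side $2R+20r$.

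Let $S=\operatorname{supp}\psi$, and let $Q_j$ be the box of radius $j$ around $x$. Call a site *faulty* if its ball of radius $2r+2$ contains a cycle or a violated equation, or if it is rare or adjacent to a rare site. In $Q_{R+r}$, the sites within any fixed graph distance of a faulty site have arbitrarily small density when $r$ and $N$ are large.

*First, $S$ meets the core.* From a site $v_0\in S\setminus Y$ far from faulty sites, (F3) produces a path $v_0u_1v_1\cdots v_j$ with $v_i\in S$ and $u_{i+1}\to v_i\notin M_r$. If no $v_i$ is in the core, the interior $v_i$ are sealed. With its ends marked, the path is then a $2j$-thread.

Choose $j\geq1/\gamma$ so that the sites in such threads have density less than $\varepsilon_3/4$. By (F4), $S\cap\mathcal C$ has at least $\varepsilon_4N$ sites in $Q_{\rho_1}$, where $\rho_1=2j$ and $\varepsilon_4>0$ depend only on $\alpha$, $d$ and $\varepsilon_3$.

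*Second, we cut $\psi$ off.* Let $\Gamma$ have $S\cap\mathcal C$ as its green sites, joined to their unfrozen neighbors, which are brown. Core sites send no message of $P_r$, so the green sites are sound and have degree at least two. If a brown site is not faulty, then all its neighbors in $S$ are green by (F1) and (F3), so it is sound. A component with at most $\ell$ sites must contain a faulty site or a cycle.

Let $n(j)$ count the sites of $\Gamma$ in $Q_j$. For small $\sigma$, polynomial growth gives $j\in[\rho_1,R-3]$ with $n(j+3)\le(1+\sigma)n(j)$.

Apply Lemma 2 to $Q_{j+1}$. The threads contribute at most $CR^de^{-c\ell}N+o(N)$. Together with the terms from faulty sites and small components, this is less than $\varepsilon_4N/4$ once $\sigma$ is small and $r$ is large. Since $\ell\sigma$ is small, we get $n(j)\le C\ell Nm$, where $m$ counts the crowded cells of $Q_{j+1}$.

Let $\mathcal D$ be the set of cells of $Q_{j+2}$ in which $S\cap\mathcal C$ has density at least $\varepsilon$. Every crowded cell of $Q_{j+1}$ has such a cell in its range. So $\mathcal D\neq\emptyset$ and
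$$n(j+3)-n(j+1)\le C\sqrt\sigma\,N|\mathcal D|.$$

Let $\psi_0$ be the restriction of $\psi$ to $\mathcal C\cap Q_{j+2}$. Then $H\psi_0$ is supported on frozen sites, faulty sites, and brown sites of $Q_{j+3}\setminus Q_{j+1}$. Cancel it at each frozen, non-faulty site $u$ by subtracting a multiple of $\chi_u$. The result $\tilde\psi$ agrees with $\psi_0$ at all sites that send no message of $P_r$. Moreover $H\tilde\psi$ is supported on a set $E\subset Q_R$ with
$$|E|\le C\sqrt\sigma\,N|\mathcal D|.\tag{3}$$

*Third, we count dimensions.* The number of possible sets $\mathcal D$ does not depend on $N$, so fix one. Suppose that in each of its cells, $S$ contains less than a tenth of the special sites. Draw $T$ as in Lemma 4. By Markov's inequality, with conditional probability at least $1/3$, $T$ contains at most $\theta t/6$ special sites of $S$. It suffices to show that the joint event has probability $O(N^{-c})$.

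Choose $r_1$ with $A_{r_1}/\alpha>A/\alpha-1/(2k)$. Take $\tau\le1/(4k)$ small enough for Lemma 4, and so that the following are very likely, where balls have radius $2r_1+2$.

- At most $\eta t$ sites of $T$ have a ball containing a cycle or another site of $T$.
- The set $Y'$ of sites of $Y_{r_1}$ whose ball is a tree avoiding $T$ has density at least $A/\alpha-1/k$ in every cell.

Let $Y''=Y_{r_1}(G-T)$, which contains $Y'$. Take $\sigma$ so small that $|E|\le\eta t$.

Let $T_3$ consist of the sites of $T$ that are exceptional as above, lie in $E$, or send a message of $P_r$. Then $|T_3|\le4\eta t$. Let $T_2$ consist of the other sites of $T$ in the support of $\tilde\psi$. These are special sites of $S$, so $|T_2|\le\theta t/6$. Being unfrozen, they have no neighbor in $Y''$.

Put $T_1=T_2\cup T_3$. Let $V$ be the space of functions that vanish on $T\setminus T_1$ and are annihilated by the rows of $H$ outside $T\cup E$. Then
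$$\dim V\le Z(G-T)+|T_1|+|E|.$$
Now impose the equations at the sites of $T\setminus T_1$, one at a time.

All the spaces obtained contain $\tilde\psi$, and also the $\xi_v$ with $v\in Y'$. So they are rich at every cell of $\mathcal D$.

The last space contains all zero modes supported on $Y\setminus T$. Every neighbor of $Y$ receives two messages of $P_r$, so these neighbors have density at most $1-e^{-A}(1+A)+o(1)$. Counting unknowns and equations, the last space has dimension at least
$$\Big(z-\frac{A-A_r}\alpha-o(1)\Big)N|\mathbb T|-|T\cap Y|\ \ge\ zN|\mathbb T|-3\eta t.$$
Here we used that $A-A_r$ decays exponentially in $r$, while $|\mathbb T|$ grows polynomially.

Compare this with Lemma 4, using $|T|=t+o(N)$. The number of equations that do not lower the dimension is at least
$$(\theta-5\eta)t-2|T_1|-|E|\ge\theta t/2.$$

*Finally, this is improbable.* Condition on $T$, on $G-T$ and on the bonds inside $T$. We may assume that $|T|\le2t$, that $T$ has density at most $2\tau$, and that $Y''$ has density at least $A/\alpha-1/k$.

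Consider a site of $T$ with no neighbor in $T$. Given everything else, its neighborhood is a $k$-subset of its range outside $T$. Its law is weighted only by a factor $1-\tau$ for each unselected site of degree $k$ in $\mathcal D$. As $\tau\le1/(4k)$, this law is at most $C$ times the uniform law.

Fix $T_2$, $T_3$ and $E$. Reveal the neighborhoods of $T_3$, then those of $T_2$, then the others in order. Each site of $T_2$ avoids $Y''$ with conditional probability at most $C\theta$. At each later step the current space is known. If it is rich, (2) shows that the new equation leaves it unchanged with probability at most $C\theta\omega_k$. Summing over $T_2$ gives at most
$$(1+C\theta)^{2t}\binom{\lfloor2t\rfloor}{\lceil\theta t/2\rceil}(C\theta\omega_k)^{\lceil\theta t/2\rceil}\le(C\omega_k)^{\theta t/2}.$$

There are at most $\exp(C\eta\log(1/\eta)\,t)$ choices of $T_3$. By (3), there are at most $\exp(C\sqrt\sigma\log(1/\sigma)\,N|\mathcal D|)$ choices of $E$. Both numbers are at most $e^{\theta t}$ for $k$ large and then $\sigma$ small. Since $\omega_k\to0$, the total probability is exponentially small in $N$. ∎

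---

We now come to the boundary of a dense zero mode. Put
$$\varphi(u)=Bu\,e^{-\alpha u}.$$
Say that $\psi$ has a *front* at $x$ if $f=f(\psi)$ satisfies
$$f_x\le\varphi((Jf)_x)-\varepsilon_0.\tag{4}$$
Roughly, (4) says that $\psi$ vanishes at more sites of $x$ than chance can explain. Call a cell *heavy* if $f_x\ge\varepsilon_2$.

**Lemma 6.** *After decreasing $\varepsilon_2$, there are $\varepsilon_0>0$ and $\rho$, depending only on $\alpha$ and $d$, with the following property. Every heavy cell at distance one from a non-heavy cell is within distance $\rho$ of a front.*

*Proof.* This is a discrete form of the hair-trigger effect [14]. Since $B>1$, there are $\kappa>1$ and $c_1>0$ with $\varphi(u)\ge\min(\kappa^2u,c_1)$ on $[0,1]$. Take $\varepsilon_2<c_1$.

If the lemma fails, compactness gives a nonzero $f:\mathbb Z^d\to[0,1]$ with $f\ge\varphi(Jf)$ everywhere and $f_0\le\varepsilon_2$. The inequality makes $f$ positive everywhere.

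A product of cosines on a large box gives a finitely supported $w$ with $0\le w\le w_0=1$ and $Jw\ge w/\kappa$. Let $a>0$ be the largest number with $f\ge aw$. At a point of contact in the support of $w$, we have $aw\ge\min(\kappa aw,c_1)$. Hence $a\ge c_1$ and $f_0\ge c_1$, a contradiction. ∎

The following estimate is the central one. It holds for all zero modes at once, however large their support.

**Lemma 7.** *Let $\Sigma$ be a set of $m$ cells at mutual distances at least $3\Lambda$. For large $N$, the probability that they are all regular and that some $\psi\in K$ has a front at each of them is at most $N^{-m}$.*

*Proof.* Put $s=\lceil\log^2N\rceil$, $\varepsilon_3=\varepsilon_0/(8\alpha)$ and $n=\lceil\zeta sm\rceil$. Here $\zeta>0$ is a small constant chosen before $k$.

Fix the values of $f$ on the ranges of the cells of $\Sigma$. There are at most $(N+1)^{(2d+1)m}$ choices. It suffices to show that the resulting event $\mathcal F$ has probability at most $e^{-csm}$. Set
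$$q_x=B/\alpha-\varphi((Jf)_x)+\varepsilon_0/2.$$
Then $B/(2\alpha)\le q_x\le1$.

Independently of $G$, draw $s$ uniform sites in each cell of $\Sigma$, forming a set $T$. On $\mathcal F$, choose a witness $\psi$. Call $T$ *suitable* if its sites are unfrozen, lie outside $\operatorname{supp}\psi\setminus Y$, and have balls of radius $2r+2$ that are disjoint trees. Unfrozen sites have density at least $B/\alpha-o(1)$. So (4) gives
$$\mathbb P(\mathcal F)\prod_{x\in\Sigma}(q_x+\varepsilon_0/3)^s\le\mathbb P(\mathcal F,\ T\text{ suitable}).\tag{5}$$

Suppose that $T$ is suitable. Subtract from $\psi$ multiples of the $\xi_v$, for $v\in T\cap Y$, to get $\psi'\in K$ vanishing on $T$. Then $\psi'$ belongs to $K_0=K(G-T)$ and also satisfies the equations at $T$.

Put $Y^*=Y(G-T)$. No site of $T$ has a neighbor in $Y^*$. In each cell, $\psi'$ differs from $\psi$, and $Y^*$ differs from $Y$, at only polylogarithmically many sites.

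Let $\mathcal A$ be the following event, which depends only on $T$ and $G-T$. The space $K_0$ has a subspace $K'$ of codimension at most $n$ such that, for all but $\zeta m$ cells $x\in\Sigma$, the set $\operatorname{supp}K'\setminus Y^*$ has density at most $2\varepsilon_3$ throughout the range of $x$.

*Suppose that $\mathcal A$ holds.* Condition on $T$ and $G-T$, and fix $K'$. Reveal one at a time the neighborhoods in $G-T$ of the sites of $T$, which are independent. Let $V$ be the subspace of $K_0$ cut out by those earlier equations whose neighborhoods miss $\operatorname{supp}K'$. It always contains $K'$, so its dimension drops at most $n$ times.

The space $V$ also contains $\psi'$. So before each step we may choose a vector of $V$ whose support outside $Y^*$ has density $f+o(1)$ in the current range. If there is none, or if $Y^*$ does not have density $A_r/\alpha+o(1)$ there, the event we are bounding has already failed.

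Say that the step *passes* in either of two cases:

- the neighborhood meets $\operatorname{supp}K'\setminus Y^*$;
- it misses $Y^*$, and does not contain exactly one site of the support of the chosen vector.

At a non-exceptional cell $x$, the conditional probability of passing is at most
$$2\alpha\varepsilon_3+e^{-A_r}\big(1-\alpha(Jf)_x\,e^{-\alpha(Jf)_x}\big)+o(1)\le q_x .$$
For suitable $T$, every step that does not lower the dimension passes. The steps at exceptional cells and those that lower the dimension number at most $3\zeta sm$. For small $\zeta$, it follows that
$$\mathbb P(\mathcal F,\ T\text{ suitable},\ \mathcal A)\le\sum_{i\le3\zeta sm}\binom{sm}i\Big(\frac{2\alpha}B\Big)^{3\zeta sm}\prod_xq_x^s\le\Big(1+\frac{\varepsilon_0}{10}\Big)^{sm}\prod_xq_x^s.\tag{6}$$

*Suppose that $\mathcal A$ fails.* Give each cell within distance $R+1$ of $\Sigma$ an independent list of uniform sites. We try to draw $v_1,\dots,v_n$ from these lists. Let $K_i$ be the subspace of $K_0$ vanishing at $v_1,\dots,v_i$.

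At stage $i<n$, at most $\zeta m$ cells of $\Sigma$ have had $s$ draws near them. Since $\mathcal A$ fails, some other $x\in\Sigma$ has a cell in its range where $\operatorname{supp}K_i\setminus Y$ has density at least $\varepsilon_3$.

A generic vector of $K_i$ violates the equations of $G$ only at $T$. Lemma 5 thus provides a cell $y$ near $x$ in which $\operatorname{supp}K_i$ contains $\varepsilon N$ core sites and a tenth of the special sites. The space $K_i$ is rich at $y$. Indeed it contains all but $o(N)$ of the nearby $\xi_v$, and (F1) supplies the zero entries.

Let $v_{i+1}$ be the next site in the list of $y$. With probability at least $\pi_k\theta/21$, it is special, lies in $\operatorname{supp}K_i$, and is adjacent neither to $T$ nor to an earlier draw. So all $n$ draws succeed with conditional probability at least $(\pi_k\theta/21)^n$.

We now bound the probability of such a success from above. After a success, the restriction of $K_0$ to $T'=\{v_1,\dots,v_n\}$ is onto. The symmetry of $H$ then gives, for every $T''\subset T'$,
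$$K(G-T-T'')=\{\psi\in K_0:\ \psi|_{T''}=0\}.\tag{7}$$
Indeed, apply the adjacency matrix of $G-T$ to a vector on the left. The result is supported on $T''$ and orthogonal to $K_0$, so it vanishes.

Fix the number of sites taken from each list. With $R'=(2R+3)^d$, there are at most $(s+1)^{R'm}$ choices. Now $T'$ is independent of $G$.

Start from $G-T-T'$ and restore the last site taken from each list. Then, as long as possible, use a fixed rule to pick a missing site in a cell at which the kernel of the current graph is rich. Restore it, and test whether it has exactly $k$ neighbors and whether the sum over them annihilates that kernel. By (2), each test is passed with conditional probability at most $2\pi_k\theta\omega_k$.

After a success, (7) shows that all tests are passed. Moreover the procedure cannot stop early. Let $v_i$ be the missing site of largest index, and let $v_{i'}$, with $i'>i$, be the last site drawn from the same cell. The current kernel contains $K_{i'-1}$, which is rich at that cell.

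At least $n-R'm$ tests are therefore passed, and
$$\mathbb P(\mathcal F,\ T\text{ suitable},\ \mathcal A^c)\le\Big(\frac{21}{\pi_k\theta}\Big)^n(s+1)^{R'm}(2\pi_k\theta\omega_k)^{n-R'm}\le(42\,\omega_k)^n\,e^{o(1)sm}.\tag{8}$$
Choose $k$ with $(42\,\omega_k)^\zeta\le B/(6\alpha)$. Inserting (6) and (8) in (5) gives $\mathbb P(\mathcal F)\le e^{-csm}$. ∎

---

We can now prove (i). Suppose that the block of a site in cell $0$ reaches distance $n\ge100\Lambda$. Take a chain that reaches this distance, with its vector $\psi$, and drop its last $L$ steps.

Call a cell *bad* if it is irregular or, when $\alpha>\alpha_r$, if $\psi$ has a front there. A heavy cell at distance one from a non-heavy cell is within bounded distance of a bad cell. For $\alpha>\alpha_r$ this is Lemma 6. For $\alpha<\alpha_d$, heavy cells are themselves irregular.

Connect cells at sup distance one. Let $U$ consist of the cells visited by the shortened chain, together with the components of heavy cells that they meet. This set is connected, and it is finite because $\psi$ has finite support.

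The exterior boundary of $U$ consists of the cells outside $U$, at distance one from it, that are joined to infinity by a nearest-neighbor path avoiding $U$. For $d\ge2$ this boundary is connected [15]. Its diameter $D$ is at least $n/2$, and it lies within distance $D$ of the origin.

Each boundary cell is within distance $2\Lambda$ of a bad cell. If it touches a heavy cell of $U$, it is not heavy itself, and the remark above applies. Otherwise it touches a non-heavy cell visited by the chain. By Lemma 3, that cell is within distance $\Lambda+1$ of an irregular cell or of a heavy one. In the second case the remark applies at a cell between the two.

Follow a path across the boundary, and record its successive last exits from boxes of radius $10\Lambda$. This gives $M=\lfloor D/(11\Lambda)\rfloor$ bad cells at mutual distances at least $6\Lambda$, with consecutive distances at most $15\Lambda$. There are at most $(2D+1)^d(C\Lambda)^{dM}$ such sequences.

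Either half of these cells are irregular, or half are regular and carry fronts of the same $\psi$. By independence in the first case and Lemma 7 in the second, a given sequence has probability at most $2^{M+1}N^{-cM}$. For large $N$, the sum over $D\geq n/2$ is at most $e^{-n/\Lambda}$. This completes the proof of the theorem.

---

We have shown that both transitions of Bauer and Golinelli survive in every dimension $d\ge2$, for the unweighted adjacency matrix of a lattice with sufficiently many sites per cell. In the two insulating regimes of the theorem, the kernel has an orthonormal basis of finitely supported vectors, and $\mathbb E|\Pi_{uv}|$ decays exponentially with distance.

For fixed $N$, the theorem says nothing about two windows around $\alpha_d$ and $\alpha_r$, which shrink as $N$ grows. It does not show that the transition in each window is unique, and it gives no critical exponents. The proof of relocalization uses the bonds inside a cell, in (2), and so does not cover bipartite lattices. These questions remain open, as does the case of one site per cell.

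&nbsp;

[1] M. Bauer and O. Golinelli, Phys. Rev. Lett. **86**, 2621 (2001); cond-mat/0006472.

[2] C. Bordenave, M. Lelarge and J. Salez, *The rank of diluted random graphs*, Ann. Probab. **39**, 1097 (2011).

[3] S. Coste and J. Salez, *Emergence of extended states at zero in the spectrum of sparse random graphs*, arXiv:1809.07587.

[4] M. Glasgow, M. Kwan, A. Sah and M. Sawhney, *The exact rank of sparse random graphs*, arXiv:2303.05435.

[5] A. Arras and C. Bordenave, *Existence of absolutely continuous spectrum for Galton–Watson random trees*, Commun. Math. Phys. **403**, 495 (2023).

[6] S. Becker and I. Oltman, *Quantum percolation conjecture on regular trees*, arXiv:2609.38017.

[7] R. Bhola, S. Biswas, M. M. Islam and K. Damle, *Dulmage-Mendelsohn percolation: Geometry of maximally-packed dimer models and topologically-protected zero modes on site-diluted bipartite lattices*, arXiv:2007.04974.

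[8] R. Bhola and K. Damle, *Chaotic percolation in the random geometry of maximum-density dimer packings*, arXiv:2311.05634.

[9] R. M. Karp and M. Sipser, *Maximum matchings in sparse random graphs*, Proc. 22nd IEEE FOCS, 364 (1981).

[10] D. Lenz and I. Veselić, *Hamiltonians on discrete structures: jumps of the integrated density of states and uniform convergence*, Math. Z. **263**, 813 (2009).

[11] M. D. Penrose, *On the spread-out limit for bond and continuum percolation*, Ann. Appl. Probab. **3**, 253 (1993).

[12] A. Ferber, M. Kwan, A. Sah and M. Sawhney, *Singularity of the k-core of a random graph*, Duke Math. J. **172**, 1293 (2023).

[13] B. A. Rogozin, *An estimate for concentration functions*, Theory Probab. Appl. **6**, 94 (1961).

[14] D. G. Aronson and H. F. Weinberger, *Multidimensional nonlinear diffusion arising in population genetics*, Adv. Math. **30**, 33 (1978).

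[15] Á. Timár, *Boundary-connectivity via graph theory*, Proc. Amer. Math. Soc. **141**, 475 (2013). The statement used here is due to H. Kesten.
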